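\documentclass{amsart}
\usepackage{amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Vg}{\mathbb{V}}
\newcommand{\Qg}{\mathbb{Q}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\hub}{\operatorname{hub}}
\newcommand{\link}{\operatorname{link}}

\begin{document}

\title[Undecidable Admissibility]{Undecidable Admissibility in a Subvariety of a Finitely Generated Variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Admissibility of quasiequations in a finitely generated variety or quasivariety is decidable, and Metcalfe and R\"othlisberger have shown how to find a minimal set of finite algebras in which to test it. In this paper, it is shown that decidability can be lost by adding a single equation to a finitely generated variety. Inside the variety generated by the three-element algebra $\langle\{0,\frac12,1\},\vee,\oplus\rangle$ (maximum and truncated addition), an explicit equation in six variables defines a subvariety in which validity of quasiequations is decidable in polynomial time, while admissibility is $\Pi^0_1$-complete. In particular, no computable function bounds the number of free generators needed to test admissibility in this subvariety. By contrast, admissibility is decidable in every subvariety of the variety generated by a two-element algebra, and in every subquasivariety of a finitely generated quasivariety.
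\end{abstract}

\maketitle

\section{Introduction}

For a finite algebra in a finite language, both the \emph{validity} and the \emph{admissibility} of quasiequations are decidable. For validity, this is a robust fact. We may pass to the variety generated by the algebra and impose any finite set of further equations, and a quasiequation in $k$ variables can still be tested in a computable finite list of $k$-generated algebras. The main goal of this paper is to show that admissibility is not robust in this way, even when the algebra has three elements and just one short equation is imposed.

Informally, a rule is admissible if the theorems of a system are closed under it. For a class of algebras $\K$, this means that any substitution turning the premises of a quasiequation into laws of $\K$ does the same for its conclusion. The substituted terms may contain any number of variables. The essential step in deciding admissibility for a locally finite variety is to bound this number.

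The relative difficulty of admissibility and validity has been studied mostly for non-classical logics. Admissibility is decidable for intuitionistic logic and many transitive modal logics~\cite{Ryb97}, where it is typically coNEXP-complete~\cite{Jer07}. It is also coNEXP-complete for the locally tabular logics $\mathsf{K}+\Box^n\bot$ with $n\ge3$~\cite{Luk26}, and PSPACE-complete for \L ukasiewicz logic~\cite{Jer13}. Closest to the present work, Chagrov constructed a decidable modal logic with undecidable admissibility~\cite{Cha92}, and Wolter and Zakharyaschev showed that $\mathsf{K}$ with the universal modality is another~\cite{WZ08}. However, validity is coNP-hard in every non-trivial variety of modal algebras, and J\'onsson's lemma rules out any such example inside the variety generated by a finite algebra with a lattice reduct. We know of no earlier example that lies inside a finitely generated variety.

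Our point of departure is the work of Metcalfe and R\"othlisberger~\cite{MR13}. If $\K$ is a finite set of algebras with at most $n$ elements each, then admissibility in $\K$ is validity in the free algebra $\F_\K(n)$, and their algorithms replace this algebra with a minimal set of finite algebras. The method was later made more efficient using natural dualities~\cite{CFMP19}. Since admissibility depends only on the variety generated by $\K$, it is natural to ask whether some version of the method applies to the subvarieties of this variety. Consider the following term reduct of the three-element Wajsberg algebra, one of the case studies of~\cite{MR13}:
\[
\mathbf{L}=\langle\{0,\tfrac12,1\},\vee,\oplus\rangle,\qquad x\vee y=\max(x,y),\qquad x\oplus y=\min(1,x+y).
\]
Let $\W$ consist of the algebras in the variety generated by $\mathbf{L}$ that satisfy
\[
x\oplus y\ \le\ (x\oplus z_1\oplus z_2)\vee(z_1\oplus z_2\oplus z_3\oplus z_4)\vee(z_3\oplus z_4\oplus y).
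\]
We prove that validity of quasiequations in $\W$ is decidable in polynomial time, and that admissibility in $\W$ is $\Pi^0_1$-complete. Hence the bound $n$ above cannot be replaced for $\W$ by any computable function of the quasiequation. This also corrects a remark in the introduction of~\cite{CFMP19} (arXiv version) that $k$ free generators suffice for quasiequations in $k$ variables in any locally finite quasivariety. The results of that paper concern finitely generated quasivarieties and are not affected.

The paper is organized as follows. Section~\ref{s:prelim} fixes notation and recalls the tiling problem that we use. Section~\ref{s:dec} collects cases where the methods of~\cite{MR13} do extend. These show that our example can be found neither below a two-element algebra nor inside a finitely generated quasivariety. In Section~\ref{s:graphs}, we describe the free algebras of $\W$ by means of graphs and obtain the algorithm for validity. Undecidability and its consequences are proved in Section~\ref{s:tilings}, and Section~\ref{s:concl} lists some remaining questions.

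\section{Preliminaries}\label{s:prelim}

We refer to~\cite{BS81} for universal algebra. All languages are finite. A \emph{quasiequation} $\Sigma\Rightarrow\varphi\approx\psi$ consists of a finite set of equations $\Sigma$ and an equation $\varphi\approx\psi$, and we write $\Sigma\models_\K\varphi\approx\psi$ if it is valid in every member of the class $\K$. The variety and quasivariety generated by $\K$ are denoted by $\Vg(\K)$ and $\Qg(\K)$. They are \emph{finitely generated} if $\K$ can be chosen to be a finite set of finite algebras, in which case $\Qg(\K)=\mathbb{ISP}(\K)$. The free algebra of $\K$ on $n\le\omega$ generators is denoted by $\F_\K(n)$.

A substitution $\sigma$ is a \emph{$\K$-unifier} of $\Sigma$ if $\models_\K\sigma(\alpha)\approx\sigma(\beta)$ for all $(\alpha\approx\beta)\in\Sigma$. A quasiequation is \emph{$\K$-admissible} if each $\K$-unifier of its premises also unifies its conclusion. This notion depends only on $\Vg(\K)$.

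\begin{thm}[{\cite{Ryb97}; see \cite[Sections 4 and 5]{MR13}}]\label{t:known}
A quasiequation is $\K$-admissible iff it is valid in $\F_\K(\omega)$. If $\K$ is a finite set of algebras with at most $n$ elements each, then $\F_\K(\omega)$ may be replaced by the finite algebra $\F_\K(n)$, and $\K$-admissibility is decidable.
\end{thm}

A \emph{graph} is finite, non-empty, and undirected, and may have loops. A loop counts as an edge, and a vertex with a loop is adjacent to itself. We write $K\subseteq K'$ if every vertex and edge of $K$ belongs to $K'$, and we identify an edgeless graph with its set of vertices. A \emph{walk} may repeat vertices, and its \emph{length} is its number of steps.

A \emph{domino system} $\D=(D,D_h,D_v)$ consists of a finite set $D$ of tiles and relations $D_h,D_v\subseteq D^2$. A \emph{periodic tiling} for $\D$ is a map $\tau\colon\mathbb{Z}_n^2\to D$, for some $n\ge1$, such that for all $l,m\in\mathbb{Z}_n$,
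\[
(\tau(l,m),\tau(l+1,m))\in D_h\qquad\text{and}\qquad(\tau(l,m),\tau(l,m+1))\in D_v.
\]
Note that $n$ may always be replaced by a multiple of $n$.

\begin{thm}[{\cite{GK72}; see also \cite{BGG97,Jea10}}]\label{t:domino}
The set of domino systems that have a periodic tiling is $\Sigma^0_1$-complete.
\end{thm}

\section{Decidable Cases}\label{s:dec}

If a quasivariety $\Q$ generates the same variety as a finite set of finite algebras, then Theorem~\ref{t:known} and the algorithms of~\cite{MR13} may be applied to that set. Let us record some situations where standard results guarantee this.

\begin{prop}\label{p:dec}
Let $\K$ be a finite set of finite algebras and $\Q$ a quasivariety. Then $\Vg(\Q)$ is finitely generated, and hence $\Q$-admissibility is decidable, in each of the following cases:
\begin{enumerate}[\rm(a)]
\item $\Q\subseteq\Qg(\K)$.
\item $\Q\subseteq\Vg(\K)$, and $\Vg(\K)$ is congruence distributive or has a Mal'cev term.
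\item $\Q\subseteq\Vg(\A)$ for a two-element algebra $\A$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Each member of $\Q$ is a subdirect product of algebras in $\mathbb{S}(\K)$, and the factors, being homomorphic images, lie in $\Vg(\Q)$. So $\Vg(\Q)$ is generated by the finite set $\mathbb{S}(\K)\cap\Vg(\Q)$.

(b) In the congruence distributive case, every subdirectly irreducible member of $\Vg(\K)$ lies in $\mathbb{HS}(\K)$~\cite{Jon67}, so $\Vg(\Q)$ has only finitely many, all finite. For the other case, Aichinger and Mayr~\cite{AM16} have proved that every subvariety of a finitely generated variety with an edge term (in particular, with a Mal'cev term) is finitely generated.

(c) By Post's classification~\cite{Pos41} (see also~\cite{Ber80}), either $\Vg(\A)$ is congruence distributive, and (b) applies, or the elements of $\A$ can be named $0,1$ so that one of the following holds:
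\begin{enumerate}[\rm(i)]
\item Every term operation depends on at most one variable.
\item $\vee$ is a term operation, and every term operation is constant or a join of variables.
\item $m(x,y,z)=x+y+z$ is a term operation, and every term operation is affine over $\mathbb{Z}_2$.
\end{enumerate}
We claim that any equation $\varphi\approx\psi$ failing in $\A$ is then equivalent over $\Vg(\A)$ to an equation in at most two variables. This is clear in case (i). In case (ii), take an assignment giving, say, $\varphi$ the value $1$ and $\psi$ the value $0$. Replace the variables with value $1$ by $x$ and the others by $y$, and join $y$ to both sides. We obtain $x\vee y\approx y$ or $1\approx y$, and hence $x\approx y$. In case (iii), the equation is equivalent to $\chi\approx y$, where $\chi=m(\varphi,\psi,y)$ and $y$ is new. If $\chi$ depends only on $y$, we are done. If it depends on another variable $x$, then $m(\chi(x),\chi(x'),x')\approx x$ holds in $\A$, so $\chi\approx y$ implies $x'\approx x$.

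Since $\F_\A(2)$ is finite, it follows that $\Vg(\A)$ has finitely many subvarieties. Hence the chain of finitely generated varieties $\Vg(\F_\Q(n))$, whose join is $\Vg(\Q)$, is eventually constant.
\end{proof}

\section{Graphs and Free Algebras}\label{s:graphs}

From now on, the language is $\{\vee,\oplus\}$. We write $\varphi\psi$ for $\varphi\oplus\psi$, binding more tightly than $\vee$, and $\varphi\preceq\psi$ for the equation $\varphi\vee\psi\approx\psi$. Consider the following axioms:
\begin{enumerate}
\item[(A0)] $\vee$ is a semilattice operation, and $\oplus$ is associative, commutative, and distributes over $\vee$.
\item[(A1)] $x\preceq xy$.
\item[(A2)] $xyz\approx xy\vee xz\vee yz$.
\item[(A3)] $xy\preceq xx\vee y$.
\item[(A4)] $xy\preceq xz_1z_2\vee z_1z_2z_3z_4\vee z_3z_4y$.
\end{enumerate}
By definition, $\W$ is the subvariety of $\Vg(\mathbf{L})$ given by (A4).

For graphs $K,K'$ whose vertices are variables, let $K\vee K'$ be their union, and let $KK'$ be their union together with all edges joining a vertex of $K$ to a vertex of $K'$. In particular, common vertices receive loops. These are undirected versions of the operations ``overlay'' and ``connect'' of Mokhov's algebra of graphs~\cite{Mok17}, where (A2) is called decomposition. They satisfy (A0)--(A2), with $\preceq$ interpreted as inclusion.

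Let $G(\varphi)$ be the value of a term $\varphi$ when each variable $x$ is interpreted as the edgeless graph $\{x\}$. Conversely, for a graph $K$, let $t_K$ be the join of its vertices and of the terms $xy$ for its edges $xy$. Then $G(t_K)=K$. Using (A0) and (A2), any term can be rewritten as a join of variables and products of two variables, without changing its graph. Using (A1), all its variables can be added as joinands. Hence $\varphi\approx t_{G(\varphi)}$ follows from (A0)--(A2), and so does $\varphi\preceq\psi$ whenever $G(\varphi)\subseteq G(\psi)$.

The algebra $\mathbf{L}$ is among the three-element idempotent semirings shown to be finitely based in~\cite{ZRCSD20}. We include a short proof for the basis that we need.

\begin{lem}\label{l:basis}
$\Vg(\mathbf{L})$ is axiomatized by {\rm(A0)--(A3)}, and hence $\W$ by {\rm(A0)--(A4)}.
\end{lem}

\begin{proof}
It is easily checked that $\mathbf{L}$ satisfies (A0)--(A3). Suppose that $\varphi\preceq\psi$ holds in $\mathbf{L}$. Assigning $\frac12$ to one variable and $0$ to the rest shows that every vertex of $G(\varphi)$ is a vertex of $G(\psi)$. Now let $xy$ be an edge of $G(\varphi)$, and assign $\frac12$ to $x$ and $y$ and $0$ to the rest. Then $\varphi$, and hence $\psi$, takes the value $1$. So $G(\psi)$ contains one of the edges $xy$, $xx$, $yy$. In each case, $xy\preceq\psi$ follows from (A0)--(A3). Hence so does $\varphi\preceq\psi$.
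\end{proof}

The axioms (A3) and (A4) correspond to two rules for adding edges to a graph, where the vertices mentioned need not be distinct:
\begin{enumerate}
\item[(C1)] If $x$ has a loop and $y$ is a vertex, add the edge $xy$.
\item[(C2)] If $z_iz_j$ is an edge for $1\le i<j\le4$, and $xz_1$, $xz_2$, $yz_3$, $yz_4$ are edges, add the edge $xy$.
\end{enumerate}
A graph is \emph{closed} if these rules add nothing to it, and $\cl(K)$ denotes the least closed graph containing $K$. It has the same vertices as $K$. A loopless graph is closed iff, whenever a $4$-clique is split into two pairs, every common neighbour of one pair is adjacent to every common neighbour of the other. In particular, bipartite graphs are closed.

To deal with premises, fix a finite set of variables $X$ and a finite set $\Sigma$ of equations over $X$. For a graph $K$ with vertices in $X$, let $\cl_\Sigma(K)$ be its closure under (C1), (C2), and the following rules, where $\alpha\approx\beta$ or $\beta\approx\alpha$ belongs to $\Sigma$ and $y\in X$:
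\begin{enumerate}
\item[(C3)] If the graph contains $G(\alpha)$, add $G(\beta)$.
\item[(C4)] If the graph contains $G(\alpha y)$, add $G(\beta y)$.
\end{enumerate}

\begin{thm}\label{t:valid}
The following are equivalent for any terms $\varphi,\psi$ over $X$:
\begin{enumerate}[\rm(1)]
\item $\Sigma\models_\W\varphi\preceq\psi$.
\item $G(\varphi)\subseteq\cl_\Sigma(G(\psi))$.
\end{enumerate}
\end{thm}

\begin{proof}
(2) $\Rightarrow$ (1) If $K'$ is obtained from $K$ by one application of a rule, then $\Sigma\models_\W t_K\approx t_{K'}$, by (A3), (A4), or an equation of $\Sigma$. So $\Sigma\models_\W\psi\approx t_{\cl_\Sigma(G(\psi))}$, and (1) follows.

(1) $\Rightarrow$ (2) Let $\theta$ be the kernel of $\cl_\Sigma$ on the algebra of graphs with vertices in $X$. We show first that $\theta$ is a congruence. It is compatible with $\vee$ because $\cl_\Sigma$ is a closure operator. Since every graph is a join of products of variables, it remains to prove compatibility with $K\mapsto Kx$ for $x\in X$. This follows from $\cl_\Sigma(K)x\subseteq\cl_\Sigma(Kx)$. By induction, it is therefore enough to check that $K'x\subseteq\cl_\Sigma(Kx)$ when $K'$ is obtained from $K$ in one step.

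A step by (C1) or (C2) adds an edge between vertices of $K$, and the same step leads from $Kx$ to $K'x$. For a step by (C3), we have $K'x=Kx\vee G(\beta x)$ and $G(\alpha x)\subseteq Kx$, so (C4) applies. For a step by (C4), we have by (A2),
\[
K'x=Kx\vee G(\beta y)\vee G(\beta x)\vee G(xy).
\]
Here $Kx$ contains $G(\alpha y)$, $G(\alpha x)$, and $G(xy)$, so two applications of (C4) suffice.

The quotient by $\theta$ satisfies (A0)--(A2). It satisfies (A3) by (C1), since every vertex of $KK$ has a loop. For (A4), assign graphs $K,K',Z_1,\dots,Z_4$ to $x,y,z_1,\dots,z_4$. The value of the right-hand side contains $K$ and $K'$. Choosing a vertex in each $Z_i$, we see that (C2) adds to it every edge between $K$ and $K'$. Hence the quotient belongs to $\W$ by Lemma~\ref{l:basis}. By (C3), the assignment $x\mapsto\{x\}/\theta$ satisfies $\Sigma$. So (1) implies that $G(\varphi)\vee G(\psi)$ and $G(\psi)$ are $\theta$-related, which is (2).
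\end{proof}

\begin{cor}\label{c:poly}
Validity of quasiequations in $\W$ is decidable in polynomial time.
\end{cor}

\begin{proof}
Let $X$ be the set of variables of the quasiequation, and treat its conclusion as two inequalities. A graph with vertices in $X$ has $O(|X|^2)$ vertices and edges, so the graph of a term can be computed in polynomial time, and each closure is reached in $O(|X|^2)$ steps. Each step is found by inspecting $O(|X|^6+|\Sigma||X|)$ instances of the rules.
\end{proof}

Taking $\Sigma=\emptyset$ in Theorem~\ref{t:valid}, the elements of $\F_\W(n)$ may be identified with the closed graphs whose vertices are among $n$ given variables. Let us say that an assignment of graphs to variables \emph{satisfies} $\varphi\approx\psi$ if the values of $\varphi$ and $\psi$ have the same closure. So it satisfies $\varphi\preceq\psi$ iff the value of $\varphi$ is contained in the closure of the value of $\psi$. A substitution $\sigma$ is a $\W$-unifier of an equation iff the assignment $x\mapsto G(\sigma(x))$ satisfies it. Since every graph is the graph of a term, we obtain:

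\begin{cor}\label{c:adm}
A quasiequation is $\W$-admissible iff every assignment of graphs that satisfies its premises also satisfies its conclusion. In particular, $\W$-admissibility is in $\Pi^0_1$.
\end{cor}

\begin{exa}
Every set of equations is $\W$-unifiable: assign the same looped vertex to all variables. Also, the quasiequation
\[
\{xx\approx yy\}\ \Rightarrow\ xz\preceq x\vee yz
\]
is $\W$-admissible, since its premise forces the graphs assigned to $x$ and $y$ to have the same vertices. It is not $\W$-valid, as none of (C1)--(C4) applies to $G(x\vee yz)$. So $\W$ is not almost structurally complete in the sense of~\cite{MR13}.
\end{exa}

We will need two ways of showing that an edge does not belong to a closure. The first explains the choice of (A4): it is a sound rule for reasoning about $4$-colourings.

\begin{lem}\label{l:colour}
Every proper $4$-colouring of a graph $K$ is a proper colouring of $\cl(K)$.
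\end{lem}

\begin{proof}
A properly coloured graph has no loops, so (C1) does not apply. In an instance of (C2), the vertices $z_1,\dots,z_4$ use all four colours. So $x$ has the colour of $z_3$ or $z_4$, and $y$ has the colour of $z_1$ or $z_2$. The colouring therefore remains proper when $xy$ is added.
\end{proof}

The second concerns graphs built using the term
\[
\hub(u,v;Q,S)=uv\vee uQ\vee vS.
\]

\begin{lem}\label{l:hub}
Let $K_0$ be a loopless graph with no $4$-clique, and let $Q_j\subseteq S_j$ be non-empty sets of its vertices for $1\le j\le m$. Let
\[
K=K_0\vee\bigvee_{j=1}^m\hub(u_j,v_j;Q_j,S_j),
\]
where $u_1,v_1,\dots,u_m,v_m$ are distinct new vertices. Then $K$ is closed, provided that for each $j$:
\begin{enumerate}[\rm(i)]
\item The ends of every walk of length three inside $S_j$ are adjacent.
\item If $z,z'\in Q_j$ are adjacent, then every common neighbour of $z$ and $z'$ in $K$ is adjacent to all vertices of $Q_j$.
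\end{enumerate}
\end{lem}

\begin{proof}
The graph $K$ is loopless. Any $4$-clique contains $u_j$ or $v_j$ for some $j$, and so lies in $S_j\cup\{u_j,v_j\}$. By (i), there is no triangle inside $S_j$. Hence the clique is $\{u_j,v_j,z,z'\}$ with $z,z'\in Q_j$. Up to exchanging $z$ and $z'$, there are two ways to split it into pairs.

For the pairs $\{u_j,v_j\}$ and $\{z,z'\}$, the common neighbours of the first pair are the members of $Q_j$, and (ii) gives the required edges. For the other splitting, let $x$ be a common neighbour of $u_j,z$, and let $y$ be a common neighbour of $v_j,z'$. If $x=v_j$ or $y=u_j$, then $x$ and $y$ are adjacent by assumption. Otherwise $x,z,z',y$ is a walk inside $S_j$, and (i) applies.
\end{proof}

\section{Admissibility and Tilings}\label{s:tilings}

We now reduce the periodic domino problem to non-admissibility in $\W$. The first step is to observe that an equation can force the edges of one graph to be witnessed by walks in another. Fix variables $O_1,O_2$ and define
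\[
\link(E;A,P,R,B)=E\vee\hub(O_1,O_2;\,A\vee P\vee R,\ P\vee R\vee B).
\]

\begin{lem}\label{l:link}
Let $A,P,R,B,O_1,O_2$ be pairwise disjoint edgeless graphs, and suppose that $E\subseteq AP\vee PR\vee RB$. Let $a\in A$, $b\in B$, and $\Lambda=\link(E;A,P,R,B)$.
\begin{enumerate}[\rm(a)]
\item If $a,p,r,b$ is a walk in $E$ with $p\in P$ and $r\in R$, then $ab$ is an edge of $\cl(\Lambda)$.
\item If $ab$ is an edge of $\cl(\Lambda)$, then $E$ contains an edge $ap$ with $p\in P$ and a walk of even length from $p$ to $b$ inside $P\cup R\cup B$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose $o_1\in O_1$ and $o_2\in O_2$, and apply (C2) with $(z_1,z_2,z_3,z_4)=(p,o_1,r,o_2)$.

(b) Let $J$ be the set of vertices of $P\cup R$ that can be reached from $a$ by a walk in $E$ whose vertices after the first lie in $P\cup R$. Such a walk enters $P$ first and then alternates between $P$ and $R$. All neighbours of $b$ in $E$ lie in $R$, so it suffices to show that one of them belongs to $J$. If not, then each of the following sets is independent in $\Lambda$:
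\begin{align*}
&O_1\cup(B\setminus\{b\}), && \{a,b\}\cup(R\cap J)\cup(P\setminus J),\\
&O_2\cup(A\setminus\{a\}), && (P\cap J)\cup(R\setminus J).
\end{align*}
They define a proper $4$-colouring of $\Lambda$ in which $a$ and $b$ have the same colour, contradicting Lemma~\ref{l:colour}.
\end{proof}

Let us describe the reduction informally. Columns and rows will be vertices, and consecutive columns, or consecutive rows, will be joined by edges. The positions of each tile form a bipartite graph between columns and rows. An error in the tiling is then a triangle $a,b,b'$, where $b'$ follows $b$ and the edges $ab$ and $ab'$ carry incompatible tiles. We cannot look for these triangles in the union of the tile graphs, since the union forgets which tile an edge carries. Instead, the premises force the edges $ab$ and $ab'$ to be witnessed by walks through vertices reserved for this kind of error. The triangle becomes, in the simplest case, a cycle
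\[
a,\ p,\ r,\ b,\ b',\ r',\ p',\ a,
\]
and the conclusion is designed to hold whenever such a cycle is present.

Fix a domino system $\D=(D,D_h,D_v)$. By adding a tile that occurs in neither relation, we may assume that $D_h\ne D^2$. We use the following variables, where $i,j\in\mathbb{Z}_3$:
\begin{itemize}
\item \emph{Axis variables} $X_i$ and $Y_i$. We put $X_i^+=X_{i+1}$ and $Y_i^+=Y_{i+1}$. For each axis variable $C$, there is also a \emph{successor variable} $N_C$.
\item \emph{Tile variables} $T^t_{i,j}$ for $t\in D$.
\item Six variables $P,R,E,P',R',E'$ for each conflict $\kappa$. Here a \emph{conflict} is a tuple $\kappa=(A,B,B',T,T')$ of one of the forms
\begin{align*}
&(Y_j,\,X_i,\,X_{i+1},\,T^t_{i,j},\,T^{t'}_{i+1,j})&&\text{with }(t,t')\in D^2\setminus D_h,\\
&(X_i,\,Y_j,\,Y_{j+1},\,T^t_{i,j},\,T^{t'}_{i,j+1})&&\text{with }(t,t')\in D^2\setminus D_v.
\end{align*}
Different conflicts receive different variables, but we omit the subscript $\kappa$.
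\item Variables $O_1,\dots,O_4$. These, the axis variables, and the variables $P,R,P',R'$ of all conflicts are called \emph{sorts}.
\item \emph{Auxiliary variables}: $e,f,h$; three variables $g_Z,k_Z,k'_Z$ for each sort $Z$; and four variables $u,v,u',v'$ for each conflict.
\end{itemize}
Let $\Sigma_\D$ consist of the following equations, for all $i,j\in\mathbb{Z}_3$, all axis variables $C$, and all conflicts:
\begin{align}
&X_iY_j\approx\textstyle\bigvee_{t\in D}T^t_{i,j},\tag{P1}\\
&N_C\preceq CC^+,\quad E\preceq AP\vee PR\vee RB,\quad E'\preceq AP'\vee P'R'\vee R'B',\tag{P2}\\
&CO_4\preceq\link(N_C\vee C^+O_3\vee O_3O_4;\,C,C^+,O_3,O_4),\tag{P3}\\
&T\preceq\link(E;A,P,R,B),\quad T'\preceq\link(E';A,P',R',B').\tag{P4}
\end{align}
For the conclusion, let $Z,Z'$ range over sorts and $\kappa$ over conflicts, and define the terms
\begin{gather*}
U=P\vee R\vee B,\qquad U'=P'\vee R'\vee B',\qquad I_Z=e\vee Z\vee\bigvee_{Z'\ne Z}g_{Z'},\\
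M=\bigvee_Z g_ZZ\ \vee\ \bigvee_C N_C\ \vee\ \bigvee_\kappa(E\vee E'),\qquad
\Theta_0=M(f\vee h)\ \vee\ \bigvee_\kappa ehP,\\
\begin{split}
\Theta=\Theta_0&\vee\bigvee_Z\hub(k_Z,k'_Z;I_Z,I_Z)\\
&\vee\bigvee_\kappa\bigl(\hub(u,v;U,U\vee B')\vee\hub(u',v';U',U'\vee P)\bigr).
\end{split}
\end{gather*}
Finally, let $q_\D$ be the quasiequation
\[
\Sigma_\D\ \Rightarrow\ ef\preceq\Theta.
\]
In the next two proofs, an assignment of graphs is fixed, and we use the same symbol for a term and its value.

\begin{prop}\label{p:sound}
If $q_\D$ is not $\W$-admissible, then $\D$ has a periodic tiling.
\end{prop}

\begin{proof}
By Corollary~\ref{c:adm}, some assignment of graphs satisfies $\Sigma_\D$ while $ef\not\subseteq K$, where $K=\cl(\Theta)$. The graphs $e$ and $f$ are contained in $\Theta$, so some vertex of $e$ is not adjacent in $K$ to some vertex of $f$. Fix these two vertices, and one vertex from the graph of each of the other auxiliary variables. From now on, the auxiliary variables denote these vertices. By (C2):
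\begin{enumerate}
\item[$(*)$] There are no $z_1,z_2,z_3,z_4$, pairwise adjacent in $K$, such that $z_1,z_2$ are adjacent to $e$ and $z_3,z_4$ are adjacent to $f$.
\end{enumerate}
Note that $f$ and $h$ are adjacent to every vertex of $M$.

We show first that the sorts are edgeless and pairwise disjoint. If $zz'$ is an edge of a sort $Z$, then $k_Z,k'_Z,z,z'$ violate $(*)$. If $z$ is a vertex of two different sorts $Z$ and $Z'$, then $k_Z,k'_Z,z,g_{Z'}$ violate $(*)$.

It follows that the graphs $X_iY_j$ and the right-hand sides in (P2) are bipartite. So they and all their subgraphs are closed. Hence (P1) is an equality of graphs, and the inequalities in (P2) are inclusions of graphs. By (P1), we may choose for all $x\in X_i$ and $y\in Y_j$ a tile $t=\tau(x,y)$ such that $xy$ is an edge of $T^t_{i,j}$. By (P3) and Lemma~\ref{l:link}(b), we may choose for each vertex $c$ of an axis variable $C$ a vertex $\nu(c)\in C^+$ adjacent to $c$ in $N_C$.

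We claim that for all $x\in X_i$ and $y\in Y_j$,
\[
(\tau(x,y),\tau(\nu(x),y))\in D_h\qquad\text{and}\qquad(\tau(x,y),\tau(x,\nu(y)))\in D_v.
\]
Otherwise, there are a conflict $(A,B,B',T,T')$ and vertices $a\in A$, $b\in B$, and $b'=\nu(b)\in B'$ such that $ab$ is an edge of $T$ and $ab'$ is an edge of $T'$. By (P4) and Lemma~\ref{l:link}(b), the graph $M$ contains edges $ap$ and $ap'$ with $p\in P$ and $p'\in P'$, a walk of even length from $p$ to $b$ inside $U$, and a walk of even length from $p'$ to $b'$ inside $U'$.

Suppose that $w_0,w_1,w_2$ is a walk inside $U$ and that $w_2$ is adjacent to $b'$ in $K$. Then (C2), applied with $(z_1,z_2,z_3,z_4)=(w_1,u,w_2,v)$, shows that $w_0$ is adjacent to $b'$. Since $b$ is adjacent to $b'$, we may move backwards along the first walk, two steps at a time, to see that $p$ is adjacent to $b'$. In the same way, $\hub(u',v';U',U'\vee P)$ carries adjacency to $p$ backwards along the second walk, from $b'$ to $p'$. So $a,p,p'$ are pairwise adjacent in $K$. As $h$ and $p$ are adjacent to $e$, the vertices $h,p,p',a$ violate $(*)$. This proves the claim.

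Finally, $\nu$ maps each of the non-empty finite sets $X_0\cup X_1\cup X_2$ and $Y_0\cup Y_1\cup Y_2$ into itself. So there are $x$ in the first set, $y$ in the second, and $n\ge1$ with $\nu^n(x)=x$ and $\nu^n(y)=y$. By the claim, $(l,m)\mapsto\tau(\nu^l(x),\nu^m(y))$ is a periodic tiling on $\mathbb{Z}_n^2$.
\end{proof}

\begin{prop}\label{p:complete}
If $\D$ has a periodic tiling, then $q_\D$ is not $\W$-admissible.
\end{prop}

\begin{proof}
Let $\tau\colon\mathbb{Z}_n^2\to D$ be a periodic tiling, where $n$ is a multiple of $6$. Take distinct vertices $x_l,y_l$ for $l\in\mathbb{Z}_n$, and put $x_l^+=x_{l+1}$ and $y_l^+=y_{l+1}$. We define an assignment of graphs in which all sorts are edgeless:
\begin{itemize}
\item $X_i=\{x_l:l\equiv i\bmod3\}$ and $Y_i=\{y_l:l\equiv i\bmod3\}$.
\item $N_C$ has vertex set $C\cup C^+$ and edges $cc^+$ for $c\in C$.
\item $T^t_{i,j}$ has vertex set $X_i\cup Y_j$, and $x_l\in X_i$ is adjacent to $y_m\in Y_j$ iff $\tau(l,m)=t$. It has no other edges.
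\item For each conflict, the sorts $P,R,P',R'$ consist of new vertices $p_b,r_b,p'_b,r'_b$, respectively, for $b\in B$.
\item $E$ has vertex set $A\cup P\cup R\cup B$. Its edges are $p_br_b$ and $r_bb$ for $b\in B$, and $ap_b$ whenever $ab$ is an edge of $T$.
\item $E'$ has vertex set $A\cup P'\cup R'\cup B'$. Its edges are $p'_br'_b$ and $r'_bb^+$ for $b\in B$, and $ap'_b$ whenever $ab^+$ is an edge of $T'$.
\item $O_1,\dots,O_4$ and the auxiliary variables are distinct new single vertices.
\end{itemize}
This assignment clearly satisfies (P1) and (P2). It satisfies (P3) and (P4) by Lemma~\ref{l:link}(a), applied to the walks $c,c^+,O_3,O_4$ and $a,p_b,r_b,b$ and $a,p'_b,r'_b,b^+$.

Let $M^*$, $K_0$, and $K$ be obtained from $M$, $\Theta_0$, and $\Theta$, respectively, by adding the edges
\[
p_bb^+\quad\text{and}\quad p_bp'_b\qquad\text{for each conflict and each }b\in B.
\]
The vertices $e$ and $f$ are not adjacent in $K$. So, by Corollary~\ref{c:adm}, it suffices to show that $K$ is closed. We verify the hypotheses of Lemma~\ref{l:hub}.

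\emph{The graph $M^*$ has no triangle.} The neighbours of $g_Z$ in $M^*$ form the independent set $Z$, so we may discard the vertices $g_Z$. The remaining neighbours of $r_b$ are $p_b$ and $b$, and those of $r'_b$ are $p'_b$ and $b^+$. Neither pair is adjacent, so we may discard $r_b$ and $r'_b$. The remaining neighbours of $p'_b$ are $p_b$ and certain members of the independent set $A$. A triangle $a,p_b,p'_b$ would mean that $ab$ is an edge of $T$ and $ab^+$ is an edge of $T'$, which is impossible since $\tau$ is a tiling. So we may discard $p'_b$. The remaining neighbours of $p_b$ lie in $A\cup\{b^+\}$, which is independent because $M^*$ has no edge of the form $x_ly_m$. After discarding the vertices $p_b$, we are left with two disjoint cycles of length $n\ge6$ and four isolated vertices.

\emph{The loopless graph $K_0$ has no $4$-clique.} Its vertices are those of $M^*$ and $e,f,h$. A $4$-clique would contain at least two of $e,f,h$, and the only edge among these is $eh$. It would therefore consist of $e$, $h$, and two adjacent neighbours of $e$ in $M^*$. But these neighbours are the vertices $p_b$ of the various conflicts, no two of which are adjacent.

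\emph{Condition {\rm(i)} holds.} The set $I_Z$ is independent unless $Z$ is the sort $P$ of a conflict, in which case its edges $ep_b$ form a star. The set $U\cup B'$ induces the disjoint $4$-cycles $p_b,r_b,b,b^+$. The set $U'\cup P$ induces the disjoint $4$-cycles $p'_b,r'_b,b^+,p_b$. In a star or a $4$-cycle, the ends of any walk of length three are adjacent.

\emph{Condition {\rm(ii)} holds.} The common neighbours in $K$ of the ends of an edge $ep_b$ inside $I_P$ are $h,k_P,k'_P$, and each of these is adjacent to all of $I_P$. An edge inside $U$ is of the form $p_br_b$ or $r_bb$, and the neighbours of $r_b$ in $K$ are
\[
p_b,\quad b,\quad g_R,\quad k_R,\quad k'_R,\quad f,\quad h,\quad u,\quad v.
\]
None of the first five is adjacent to $p_b$ or $b$, and each of the last four is adjacent to all of $U$. The edges $p'_br'_b$ and $r'_bb^+$ inside $U'$ are treated in the same way: their ends have the common neighbours $f,h,u',v'$, each adjacent to all of $U'$.
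\end{proof}

The quasiequation $q_\D$ is computable from $\D$. By Propositions~\ref{p:sound} and~\ref{p:complete}, it is $\W$-admissible iff $\D$ has no periodic tiling. Combining this with Theorem~\ref{t:domino} and Corollaries~\ref{c:poly} and~\ref{c:adm}, we obtain our main result:

\begin{thm}\label{t:main}
Let $\W$ be the subvariety of $\Vg(\mathbf{L})$ defined by {\rm(A4)}. Then validity of quasiequations in $\W$ is decidable in polynomial time, and admissibility of quasiequations in $\W$ is $\Pi^0_1$-complete.
\end{thm}

The approach of~\cite{MR13} rests on a bound for the number of free generators and on recognizing finite subalgebras of free algebras. Neither has an effective counterpart for $\W$, and there is no effective axiomatization of the admissible quasiequations to use instead.

\begin{cor}\label{c:conseq}\leavevmode
\begin{enumerate}[\rm(a)]
\item There is no computable function $\gamma$ such that, for all $k$, every quasiequation in $k$ variables that is valid in $\F_\W(\gamma(k))$ is $\W$-admissible.
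\item It is undecidable whether a given finite algebra embeds into $\F_\W(\omega)$, and whether it belongs to $\Qg(\F_\W(\omega))$.
\item $\Qg(\F_\W(\omega))$ is not axiomatized by any recursively enumerable set of quasiequations.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem~\ref{t:valid}, the finite algebra $\F_\W(n)$ can be computed from $n$.

(a) Admissible quasiequations are valid in every $\F_\W(n)$. So, given such a function, we could decide admissibility by checking validity in $\F_\W(\gamma(k))$.

(b) By Theorem~\ref{t:known}, a quasiequation in $k$ variables is not $\W$-admissible iff it fails in a quotient of $\F_\W(k)$ that embeds into $\F_\W(\omega)$. This is also equivalent to its failing in a quotient of $\F_\W(k)$ that belongs to $\Qg(\F_\W(\omega))$. The finitely many quotients can be listed, so an algorithm for either problem would decide admissibility.

(c) Otherwise, the $\W$-admissible quasiequations would be recursively enumerable, contradicting $\Pi^0_1$-completeness.
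\end{proof}

\section{Concluding Remarks}\label{s:concl}

Proposition~\ref{p:dec} and Theorem~\ref{t:main} show that decidability of admissibility passes from a finite algebra to all subquasivarieties of its quasivariety, but not to all finitely based subvarieties of its variety, and that three is the least size for which it fails to do so. Note also that $\mathbf{L}$ is a homomorphic image of the $\{\vee,\oplus\}$-reduct of every finite \L ukasiewicz chain with at least three elements, and of $\langle\mathbb{N},\max,+\rangle$. So $\W$ lies in the varieties generated by each of these algebras, including the max-plus variety, whose subvarieties have recently been studied in connection with the finite basis problem~\cite{SY26}.

We do not know whether an equation in fewer than six variables can define a subvariety of $\Vg(\mathbf{L})$ with undecidable admissibility. Nor do we know whether $\mathbf{L}$ can be replaced by one of the $3330$ three-element groupoids examined in~\cite{MR13}, or by a finite semigroup. Finally, Proposition~\ref{p:dec}(b) leaves open whether admissibility is decidable in every subvariety of a finitely generated congruence modular variety.

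\end{document}
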